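# A Cut Criterion for the Existence of Observable Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms learn latent variable models without local search, but they need a rank condition at every separator of the junction tree. Beyond trees, it has not been known which graphs allow this condition to hold. We give a graphical criterion for arbitrary discrete Bayesian networks. It consists of minimum cut tests in a family of reduced networks, and it detects obstructions that d-separation misses. The criterion is necessary whatever the numbers of states. It is sufficient, for almost all parameters, once the variables have enough states and the cuts pass by a factor $1+\epsilon$. It therefore decides existence exactly, on every graph, for all but a vanishing fraction of the choices of state counts. Some margin is unavoidable, since the criterion can fail at a tie. We also obtain an asymptotic max-flow min-cut theorem for the rank of any marginal probability matrix, and an exact rank formula when the variables outside the separator have many states.

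## 1 Introduction

Latent variable models explain dependencies among many observations through a few hidden quantities. Spectral algorithms learn such models by replacing the conditional probability tables with an *observable representation*, built from marginals of observed variables. Representations of this kind were found for hidden Markov models (Hsu et al., 2009), for latent trees (Parikh et al., 2011), and then for latent junction trees (Parikh et al., 2012).

All of these constructions need the matrix $\mathbb P(X_A\mid X_S)$ to have full column rank, where $S$ is a separator and $A$ is a set of observed variables on one side of it. In a tree this follows from nonsingular tables. In a junction tree it can fail for every choice of tables. Parikh et al. (2012, Section 7) pointed this out and left open the problem of characterizing existence in terms of the graph. Conditions of the same form underlie identifiability results for latent structures (Allman et al., 2009) and causal inference with proxies (Miao et al., 2018).

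Graphical descriptions of rank are known in neighboring settings. For Gaussian models, trek separation gives the generic rank of every cross-covariance matrix (Sullivant et al., 2010). For discrete trees, the ranks of flattenings are given by minimum cuts (Casanellas & Fernández-Sánchez, 2011; Snyman et al., 2023). Chen et al. (2024) relate tensor rank to d-separating sets under faithfulness and full rank assumptions. For networks of unconstrained tensors, rank equals minimum cut when all dimensions are powers of one integer, but not in general (Cui et al., 2016). Hastings (2017) and Yu (2021) study versions of this equality for large dimensions.

Bayesian networks raise a different difficulty, because their tables sum to one. Certain linear combinations of columns are therefore computed by smaller networks, which may have bottlenecks of their own. These combinations form a tiny fraction of the column space, so no first-order estimate of the rank can decide whether it is full.

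We identify these smaller networks and prove that, away from ties, their bottlenecks are the only obstruction for large state spaces. We define a *margin* $\mu$, the least ratio between the number of states of a cut and the number of states that must cross it. Our main result, Theorem 1, places the threshold at $\mu=1$:

- If $\mu<1$, no choice of tables gives full rank.
- If $\mu\ge1+\epsilon$ and all variables have sufficiently many states, almost every choice does.

The graph is arbitrary, and the state counts need not be comparable to each other. For separators of bounded size, $\mu$ can be computed in polynomial time. The theorem does not decide ties, which are common when all hidden variables have the same number of states. Section 9 shows that cuts alone cannot decide them.

The proof has two main ideas. First, a Fourier gadget sends a fraction of a bit along a path, so that a real-valued flow can be realized by tables with arbitrarily small loss. Second, one set of tables can serve all the smaller networks at once, even when several of them need nearly all the states of the same variable. If two networks could not be told apart at the observations, their union would have a forbidden cut.

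**Organization of paper.** Sections 2 and 3 set up the problem, and Section 4 defines the criterion. Section 5 splits the probability matrix into blocks. Section 6 constructs tables for one block, and Section 7 combines them. Section 8 gives the theorems, and Section 9 discusses ties.

## 2 Network Notation

**Graphs and tables.** Let $G$ be a directed acyclic graph on a set $V$ of $n$ vertices. The variable $X_v$ has $k_v\ge2$ states, one of which is called $0$. For $U\subseteq V$ we write $k_U=\prod_{v\in U}k_v$. For a function $c$ on vertices, $c(U)=\sum_{v\in U}c_v$. The *family* of $v$ consists of $v$ and its parents. The joint distribution is
$$\mathbb P(x)=\prod_{v\in V}\theta_v(x_v\mid x_{\mathrm{pa}(v)}),\qquad \sum_{x_v}\theta_v(x_v\mid x_{\mathrm{pa}(v)})=1 .$$
Logarithms are to base 2. A matrix is *injective* if it has full column rank.

**Generic rank.** Every minor of a marginal probability matrix is a polynomial on the affine space of normalized tables. If it is nonzero at one point, even a point with complex entries, it is nonzero for almost all positive tables. The maximum rank is thus attained almost everywhere, and we call it the *generic rank*.

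## 3 Latent Junction Trees and the Rank Condition

Consider a junction tree for $G$. For each separator $S_i$, the algorithm of Parikh et al. (2012) chooses sets of observed variables $\mathscr O_i$ and $\mathscr O_{i-}$ on its two sides. Their representation requires both $\mathbb P(\mathscr O_i\mid S_i)$ and $\mathbb P(\mathscr O_{i-}\mid S_i)$ to have rank equal to the number of joint states of $S_i$. This is what we mean by existence.

We can treat one such condition at a time. Fix disjoint nonempty sets $A,S\subseteq V$, and let
$$M(x_A,x_S)=\mathbb P(x_A,x_S).$$
We say that $S$ is *observable from* $A$ if $M$ is generically injective. The representation exists for almost all tables if every $S_i$ is observable from both of its sets. Otherwise it exists for no tables.

Disjointness is no restriction. A vertex $a\in A\cap S$ can be replaced in $A$ by a new child of $a$ with $2k_a$ states, which does not change the generic rank.

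## 4 Reduced Networks

### 4.1 Two moves

Call the vertices outside $A\cup S$ *inner*. For $R\subseteq S$, let $N(R)$ consist of $A\cup R$ and all inner vertices that have a directed path to $A\cup R$ through inner vertices. Note that $N(R\cup R')=N(R)\cup N(R')$.

Two vertices are *linked* if their families share a vertex outside $S$. The *pieces* of $N(R)$ are its connected components under this relation. An inner vertex lies in the same piece as each of its children in $N(R)$.

A *reduced network* is a pair $(R,T)$, with $R\subseteq T\subseteq S$, that can be reached from $(S,S)$ by the following moves.

- **Sum.** If $s\in R$ has no child in $N(R)$, pass to $(R-s,\,T-s)$.
- **Divide.** If a piece $D$ of $N(R)$ does not meet $A$, pass to $(R\setminus D,\,T)$. Here $N(R\setminus D)=N(R)\setminus D$.

The set $N(R)$ lists the remaining tables, and $T$ lists the remaining column variables. Alternating summation and division is also how Verma constraints arise (Verma & Pearl, 1990; Tian & Pearl, 2002; Richardson et al., 2023), and we take the idea from that work.

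Both moves keep every parent of a vertex of $N(R)$ inside $N(R)\cup T$. We may therefore define
$$M_{R,T}(x_A,x_T)=\sum\ \prod_{v\in N(R)}\theta_v ,\tag{1}$$
where the sum is over the inner variables in $N(R)$. Then $M_{S,S}=M$, and the moves give
$$\sum_{x_s}M_{R,T}=M_{R-s,T-s},\qquad M_{R,T}=M_{R\setminus D,T}\,\mathrm{diag}(\psi_D).\tag{2}$$
For the first identity, sum out $s$ and then the inner vertices that are no longer needed, in reverse topological order. For the second, the inner variables of $D$ occur only in the families of $D$, and these families avoid $A$. They contribute a factor $\psi_D(x_T)$, which is positive for positive tables.

### 4.2 The margin

Let $H_{R,T}$ be the undirected graph on $N(R)\cup T$ obtained by making the family of each vertex of $N(R)$ a clique. A *cut* is a set of vertices that meets every path from $T$ to $A$. It may contain endpoints, so $T$ is itself a cut. Define
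$$\mu(S,A)=\min\Big\{\frac{k_C}{k_T}:\ (R,T)\text{ a reduced network},\ C\ne T\text{ a cut of }H_{R,T}\Big\}.\tag{3}$$

---
**Algorithm 1** Margin of a separator

**In**: Graph $G$, state counts $k_v$, sets $S$ and $A$

**Out**: $\mu(S,A)$

1: List the reduced networks by applying the two moves. There are at most $3^{|S|}$.

2: For each $(R,T)$ and each $s\in T$, find a minimum cut that omits $s$, using capacities $\log k_v$.

3: Return the least ratio $k_C/k_T$ among these cuts and the cuts $T+v$ with $v\notin T$.

---

**Lemma 1** If $S$ is observable from $A$, then $\mu\ge1$.

*Proof.* Choose positive tables for which $M$ is injective. By (2), every $M_{R,T}$ is injective. Given a cut $C$, let $Z$ be the set of vertices reachable from $A\setminus C$ in $H_{R,T}-C$. Each family lies in $Z\cup C$ or avoids $Z$, and $T$ avoids $Z$. The terms of (1) with a fixed value of $x_C$ therefore form a matrix of rank at most one. Hence $k_T\le k_C$. ∎

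**Example.** Take the edges $x\to p\leftarrow y$ and $p\to s\to a$, with $S=\{x,p,s\}$ and $A=\{y,a\}$. Let $y$ and $a$ have very many states. Each vertex of $S$ is adjacent to $A$ in the moral graph, and every vertex is an ancestor of $a$. So no subset of $S$ can be d-separated from $A$ by a set with fewer states than its own.

However, we can divide by the pieces $\{x\}$ and $\{s\}$ and then sum out $p$. This leaves $T=\{x,s\}$ with the cut $\{s\}$, so $S$ is not observable. Indeed, if $f(X_x)$ has mean zero, then $f(X_x)/\theta_s(X_s\mid X_p)$ lies in the kernel of $M$.

### 4.3 Unions

When $\mu\ge1$, every reduced network has the following property, since otherwise $T-s$ would be a cut:
$$\text{each }s\in T\text{ lies in the family of some vertex of }N(R).\tag{4}$$

**Lemma 2** Suppose $\mu\ge1$. If $(R,T)$ and $(R',T')$ are reduced networks, so is $(R\cup R',T\cup T')$.

*Proof.* Fix sequences of moves $\sigma$ and $\sigma'$ leading to the two networks, through pairs $(R_i,T_i)$ and $(R'_j,T'_j)$.

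*Step 1: no vertex of $S$ is divided out in one sequence and summed out in the other.* Start from $(R,T)$ and imitate $\sigma'$, keeping the first coordinate equal to $R\cap R'_j$. If $\sigma'$ divides by $D$, then $D\cap N(R\cap R'_j)$ is a union of pieces that miss $A$, and we divide by them. If $\sigma'$ sums out $s$, then $s$ has no child in $N(R\cap R'_j)$. We sum it out if $s\in R$, and do nothing if $s\notin T$. The remaining case, $s\in T\setminus R$, contradicts (4). The same argument applies with the sequences exchanged.

*Step 2: every piece $D$ divided out in either sequence is a piece of $N(T\cap T')$.* By Step 1, $D\cap S\subseteq T\cap T'$, so $D\subseteq N(T\cap T')$. Suppose that $v\in N(T\cap T')\setminus D$ is linked to $D$. There is a directed path through inner vertices, possibly of length zero, from $v$ to some $t\in A\cup(T\cap T')$. When $D$ was removed, $v$ was already absent, so $t$ had been divided out earlier. At that earlier time $t$, $v$ and $D$ were in one piece, and $D$ would have been removed with it. This is a contradiction.

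*Step 3: each $(R_i\cup R',T_i\cup T')$ is a reduced network.* We use induction on $i$. Suppose $\sigma$ sums out $s$. If $s\in R'$, nothing changes. Otherwise $s\notin T'$ by Step 1, so $s$ has no child in $N(R')$ either, and we sum it out.

Suppose $\sigma$ divides by $D$. If $D\cap S\subseteq R'$, nothing changes. Otherwise Steps 1 and 2 show that $\sigma'$ divided by the same piece $D$. Then $D$ neither meets nor is linked to $N(R')$. It is thus a piece of $N(R_i)\cup N(R')$, and we divide by it. ∎

## 5 Transformed Representation

Assume $\mu\ge1$. We now use column operations to split $M$ into blocks, each computed by one reduced network.

Let the triple $(R,T,F)$ stand for the columns of $M_{R,T}$ with $x_s\ne0$ for all $s\in F$. Start from $(S,S,\emptyset)$ and divide whenever possible, which only rescales columns. If some $s\in R\setminus F$ has no child in $N(R)$, replace each column having $x_s=0$ by the sum over $x_s$. By (2), this splits the triple into
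$$(R,\,T,\,F+s)\qquad\text{and}\qquad(R-s,\,T-s,\,F).$$
Continue in both branches. By (4), a vertex of $F$ is never divided out.

We call the final triples $\tau=(R,T,F)$ *blocks*, and write $B_\tau$ for their matrices. They have the following properties.

- Every piece of $N(R)$ meets $A$.
- $F$ is the set of vertices of $R$ that have no child in $N(R)$.
- Different blocks have different $T$ and different $R$, so there are at most $2^{|S|}$ blocks.
- The blocks have $k_S$ columns in total. For positive tables, these span the column space of $M$.

Call a complex table $\xi_v$ *centered* if $\sum_{x_v}\xi_v(x_v\mid x_{\mathrm{pa}(v)})=0$. Write $B_\tau[\xi]$ for the matrix obtained by using $\xi$ in (1).

**Lemma 3** If there are centered tables $\xi$ for which the columns of all the $B_\tau[\xi]$ are jointly independent, then $S$ is observable from $A$.

*Proof.* The tables $\theta_v=1/k_v+t\xi_v$ are normalized, and $t^{-|N(R)|}B_\tau[\theta]\to B_\tau[\xi]$ as $t\to\infty$. The block columns are therefore independent for large $t$, and hence for almost all positive tables. ∎

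## 6 Routing One Block

Whole bits can be sent from $T$ to $A$ by copying them along paths, as in Cui et al. (2016). Rounding a flow to whole bits loses constant factors, which would hide the threshold. We need to send fractions of a bit.

### 6.1 Moving a fraction of a bit

Let $q=2^d$, and let $\zeta$ be a primitive $(q+1)$th root of unity. For $x,x'\in\mathbb Z_{q+1}$ and $y,j\in\{0,\dots,q-1\}$, put
$$E(j,x';\,x,y)=\zeta^{\,jx+xx'+x'y}.\tag{5}$$
This square matrix is invertible. A Fourier transform in $x'$ separates the columns according to $x+y \bmod (q+1)$. Within one class, $x$ takes $q$ distinct values, and $(\zeta^{jx})$ is a Vandermonde matrix.

Thus $E$ takes registers of sizes $(q+1,q)$ to registers of sizes $(q,q+1)$. It moves $\log(1+1/q)$ bits from one to the other. Each of its three factors involves only two variables, so the factors can be placed in different tables. The phases resemble those of one-way quantum computation (Raussendorf & Briegel, 2001).

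### 6.2 Realizing a flow

**Lemma 4** Let $0<\eta\le1$, let $q=2^d$ be the least power of two with $q\ge4n/\eta$, and put $\Lambda=6n^2qd$. Let $\tau=(R,T,F)$ be a block. Give each vertex of $H_{R,T}$ a capacity $c_v\ge\Lambda$, with $c_s=\log k_s$ for $s\in T$. Suppose that $c(C)\ge c(T)$ for every cut $C$.

Then we can give each $v\in N(R)\setminus S$ an alphabet of at most $2^{c_v+\eta}$ states, and choose complex tables $\phi_v$ for $v\in N(R)$, such that $B_\tau[\phi]$ is injective and $\phi_s$ is centered for every $s\in R$.

*Proof.* **Wires and chains.** By the max-flow min-cut theorem there is a flow of value $c(T)$ from $T$ to $A$ within the vertex capacities. A basic solution of the path linear program uses at most $n$ paths. We stop each path at its first vertex in $A$. Each $s\in T$ is saturated by the paths that start there, so no path meets $S$ after its first vertex.

Put $\beta=\log(1+1/q)$, so that $1/q\le\beta\le2/q$. Replace a path carrying flow $f$ by $\lfloor f\rfloor$ copies called *wires* and $\lceil(f-\lfloor f\rfloor)/\beta\rceil$ copies called *chains*. Assign each step of each copy to a family containing both ends of the step.

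For each $s\in R\setminus F$, add one *extra chain* from $s$ to $A$. Its first step is assigned to the family of a child of $s$, and its later vertices lie outside $S$. Such a path exists because the piece of that child meets $A$.

There are at most $2nq$ chains. Count a wire as $1$ and a chain as $\beta$. Then the load at any vertex $v$ is at most $c_v+2n\beta\le c_v+\eta$, and the load at $s\in T$ is at least $c_s$.

**Alphabets.** Call a vertex *busy* if at least $2n^2qd$ wires visit it, and *idle* otherwise. All vertices of $T$ are busy. For each chain and each busy vertex $u$ on it, choose $d$ wires through $u$, number them $0,\dots,d-1$, and say that they are *lent* to this chain at $u$. At most $2n^2qd$ wires are needed in all, so no wire has to be lent twice.

A state of $v$ consists of one digit in $\mathbb Z_{q+1}$ for each chain through $v$, and one bit for each wire through $v$ that is not lent at $v$. At a busy vertex, the logarithm of the alphabet size equals the load. At an idle vertex it is at most $2n^2qd+2nq(d+1)\le\Lambda$. The alphabets outside $S$ therefore have the required size. Each $s\in T$ has at least $k_s$ states for now.

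**Tables.** Let $\phi_v$ be the product of the weights of the steps assigned to the family of $v$. The weights are as follows.

- A step of a chain into a busy vertex has weight $\zeta^{xx'}$, where $x$ and $x'$ are the chain's digits at its two ends.
- Suppose wire number $i$ is lent to a chain at $u$. A step of this wire into or out of $u$ has weight $\zeta^{2^ibx}$. Here $x$ is the chain's digit at $u$, and $b$ is the wire's bit at the other end of the step.
- Every other step has weight $1$ if the bits or digits at its ends agree, and $0$ otherwise.

**Injectivity.** The sum (1) is a tensor product. It has a $2\times2$ identity factor for each wire that is not lent, and one factor for each chain together with its lent wires.

Consider a chain with busy vertices $u_0,\dots,u_r$, holding digits $x_0,\dots,x_r$. Let $y_i$ be the number whose bits arrive at $u_i$ on the lent wires, and $j_i$ the number whose bits leave. Then $x_0$ and the $y_i$ are read from the column, while $x_r$ and the $j_i$ are read from the row. If $u_r\in A$, the factor of this chain is
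$$\sum_{x_1,\dots,x_{r-1}}\ \prod_{i=1}^rE(j_{i-1},x_i;\,x_{i-1},y_i).$$
This is a composition of invertible maps. If $u_r\notin A$, then idle vertices copy $x_r$ to $A$, and the same matrix appears in the rows with $j_r=0$. The tensor product is therefore injective.

**Centering.** For $s\in R\setminus F$, let $x$ be the digit of its extra chain at $s$, and multiply $\phi_s$ by $\zeta^x$. This only rescales columns. The first step of the chain belongs to another table, so $\phi_s$ now depends on $x$ only through a factor $\zeta^{ex}$. The exponent $e$ is $1$ plus a sum of distinct powers of two smaller than $q$. Hence $1\le e\le q$, and $\phi_s$ sums to zero over each *fiber* obtained by varying $x$ alone.

For every $s\in T$, identify its $k_s$ true states with a subset of its alphabet. For $s\in R\setminus F$, let this subset contain one whole fiber. Multiply $\phi_s$ by $\delta$ at the states outside that fiber, and subtract the resulting sum from one state inside it. Now $\phi_s$ is centered. After rescaling columns, the matrix converges as $\delta\to0$ to a set of columns of the injective matrix above. It is thus injective for small $\delta\ne0$.

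Finally, for $s\in F$ the block does not use the state $0$. We center $\phi_s$ by changing its entries at that state. ∎

## 7 Combining the Blocks

Lemma 4 gives different tables for different blocks. We cannot give each block its own states at every vertex, because several blocks may each need almost all of them. We use private states only in a region next to $A$ where the block has capacity to spare.

**Lemma 5** For $0<\epsilon\le1$ there is $K=2^{O(n^4\epsilon^{-1}\log(n/\epsilon))}$ with the following property. If $\mu\ge1+\epsilon$ and $k_v\ge K$ for all $v$, then some centered tables make all block columns jointly independent.

*Proof.* Put $\eta=\epsilon/(2n)$ and $b=2n+2+\log(1/\eta)$, and take $\Lambda$ from Lemma 4. Let $\log K=\Lambda+bn+2$. Define
$$w_s=\log k_s\ \ (s\in S),\qquad w_v=\log k_v-2\eta\ \ (v\notin S).$$
Since $2\eta n\le\log(1+\epsilon)$, every cut of every reduced network satisfies
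$$w(C)\ge w(T).\tag{6}$$

**The private region.** Fix a block $\tau=(R,T,F)$. For $Z\subseteq N(R)\setminus S$, let $\partial Z$ consist of the vertices outside $Z$ that lie in $A$ or have a neighbor in $Z$ in $H_{R,T}$. This set is a cut. The function $w(\partial Z)$ is submodular, since it is a weighted coverage function minus $w(Z)$.

Choose $Z=Z_\tau$ to minimize $w(\partial Z)+b|Z|$. Every connected component of $Z$ meets $A$, since any other component could be deleted to lower this quantity. The boundary of $N(R)\setminus S$ lies in $T$, so comparison with that set gives
$$w(\partial Z)\le w(T)+bn.\tag{7}$$

Given any cut $C$, let $Y$ be the set of vertices reachable from $A\setminus C$ without meeting $C$. Then $Y$ avoids $S\cup C$, and $\partial Y\subseteq C$. Submodularity, (6) and the minimality of $Z$ give
$$w(C)\ge w(\partial(Z\cup Y))+w(\partial(Z\cap Y))-w(\partial Z)\ge w(T)+b|Z\setminus Y|\ge w(T)+b|Z\cap C|.$$
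So Lemma 4 applies with $c_v=w_v-b$ on $Z$ and $c_v=w_v$ elsewhere. Let $\phi^\tau$ be the resulting tables.

**Sharing the states.** Divide the states of each $v\notin S$ into:

- a *common* set of size $\lfloor2^{-\eta}k_v\rfloor$;
- one *dump* state;
- a *private* set for each block, of size at least $2^{-n-2}\eta k_v=2^{n-b}k_v$.

This is possible because $1-2^{-\eta}\ge\eta/2$ and there are at most $2^n$ blocks.

For $v\in N(R)\setminus(S\cup Z)$, place the alphabet of $\phi^\tau$ in the common set. For $z\in Z$, first extend each state by signs $\sigma_{z,v}=\pm1$, one for each $v\in N(R)$ whose family contains $z$, subject to $\prod_v\sigma_{z,v}=1$. Place the extended alphabet in the set private to $\tau$.

On these states define
$$\xi^\tau_v=\phi^\tau_v\prod_{z}\sigma_{z,v},$$
where $z$ runs over the vertices of $Z$ in the family of $v$. Set all other entries to zero. For $v\notin S$, center this table by changing its entries at the dump state of $v$. Put $\xi^\tau_v=0$ for $v\notin N(R)$. Our centered tables are
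$$\xi_v=\sum_\tau t_\tau\xi^\tau_v ,$$
for generic scalars $t_\tau$.

Let $\pi_\tau$ be the row operation that keeps the rows in which every vertex of $A$ has a state from its $\tau$-alphabet, and then sums over the signs. Dump states never contribute to $\pi_\tau B_{\tau'}$. They are excluded on $A$, and each inner vertex has a child whose table vanishes when a parent is in the dump state.

**Diagonal terms.** Suppose $t_\tau=1$ and all other scalars are zero. The signs cancel, and $\pi_\tau B_\tau[\xi]$ is a positive multiple of $B_\tau[\phi^\tau]$. So for generic scalars, $\pi_\tau B_\tau[\xi]$ is injective for every $\tau$.

**Off-diagonal terms.** Let $\tau'=(R',T',F')$. We claim that
$$\pi_\tau B_{\tau'}[\xi]\ne0\quad\Longrightarrow\quad T'\subseteq T.\tag{8}$$
Expand the product in (1) by choosing one summand of $\xi_v$ for each $v\in N(R')$. Call the block that indexes this summand the *label* of the family of $v$. Fix a labeling whose contribution is nonzero.

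Let $z\in Z$ lie in $A$ or in a family labeled $\tau$. Then $z$ takes only states private to $\tau$. Every family of $N(R')$ containing $z$ must therefore be labeled $\tau$, and so belongs to $N(R)$. Conversely, every family of $N(R)$ containing $z$ belongs to $N(R')$. Otherwise the term would contain a nonempty proper subproduct of the signs $\sigma_{z,v}$, and summing over these signs would give zero.

The same reasoning now applies to the neighbors of $z$ in $Z$. It reaches all of $Z$, because each component of $Z$ meets $A$. Thus $N(R)$ and $N(R')$ have the same families meeting $Z$.

It follows that $\partial Z$ is a cut of $(R\cup R',T\cup T')$, which is a reduced network by Lemma 2. By (6) and (7),
$$w(T\cup T')\le w(\partial Z)\le w(T)+bn.$$
Every $s\in S$ has $w_s>bn$, so $T'\subseteq T$. This proves (8).

Finally, suppose $\sum_\tau B_\tau[\xi]g_\tau=0$ with some $g_\tau\ne0$. Choose such a $\tau$ with $T$ minimal under inclusion, and apply $\pi_\tau$. By (8) only its own term remains, which contradicts the injectivity of $\pi_\tau B_\tau[\xi]$. ∎

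## 8 Existence of the Observable Representation

### 8.1 The threshold

Lemmas 1, 3 and 5 together prove our main result.

**Theorem 1** Let $G$ be any directed acyclic graph on $n$ vertices, and let $A$ and $S$ be disjoint nonempty sets of vertices.

1. If $\mu(S,A)<1$, then $\mathbb P(X_A,X_S)$ has rank less than $k_S$ for all tables.
2. Let $0<\epsilon\le1$. There is $K=2^{O(n^4\epsilon^{-1}\log(n/\epsilon))}$ such that, if $\mu(S,A)\ge1+\epsilon$ and every variable has at least $K$ states, then $\mathbb P(X_A,X_S)$ has rank $k_S$ for almost all tables.

**Example.** Let $h$ have parents $y_1,y_2,g_1,g_2$, and let $a_i$ have parents $h,g_i$ for $i=1,2$. Take $S=\{y_1,y_2\}$ and $A=\{a_1,a_2\}$. Give the observed variables $a_i$ $2k$ states each, and all other variables $k$ states. Every trek from $S$ to $A$ passes through $h$, so in a Gaussian model the cross-covariance has rank at most one. In the discrete model, every cut other than $S$ and $A$ has at least three vertices. Thus $\mu=4$ for $k\ge4$, and $S$ is observable for all large $k$.

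**Corollary 1** Fix a graph, a junction tree and the sets $\mathscr O_i,\mathscr O_{i-}$. For all but a fraction $o(1)$ of the state counts in $\{2,\dots,L\}^V$, as $L\to\infty$, the observable representation exists generically if and only if $\mu(S_i,\mathscr O_i)\ge1$ and $\mu(S_i,\mathscr O_{i-})\ge1$ for all $i$.

*Proof.* Fix $\epsilon$ and one of the finitely many ratios in (3). If it is not constant, condition on all counts but one on which it depends. The ratio then lies in $[1,1+\epsilon)$ for at most $\epsilon L+1$ values of the remaining count. A constant ratio can arise only from the new children introduced in Section 3, and is then at least $2$. Counts below $K$ occur with probability $o(1)$. Theorem 1 thus leaves a fraction $O(\epsilon)+o(1)$ undecided, and $\epsilon$ is arbitrary. ∎

When the state counts are comparable and the separator variables have the fewest states, only the topology matters.

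**Corollary 2** Fix $1<a\le a'$. Suppose $k_s=k$ on $S$ and $ak\le k_v\le a'k$ elsewhere. For all large $k$, the set $S$ is observable from $A$ if and only if every $H_{R,T}$ contains $|T|$ vertex-disjoint paths from $T$ to $A$.

*Proof.* If the paths do not exist, Menger's theorem gives a cut with fewer than $|T|$ vertices, so $\mu<1$ for large $k$. If they exist, each cut $C\ne T$ has at least $|T|$ vertices, one of them outside $S$. Hence $\mu\ge a$. ∎

The theorem also determines the rank of every marginal probability matrix to first order. For disjoint sets $A$ and $B$, let $\kappa$ be the least $k_C$ over sets $C$ that meet all paths from $A$ to $B$ in the moral graph of the ancestors of $A\cup B$. This is the number of states of a smallest d-separating set, which may meet $A\cup B$ (Lauritzen et al., 1990).

**Corollary 3** For a fixed graph, the generic rank of $\mathbb P(X_A,X_B)$ is $(1-o(1))\kappa$ as $\min_vk_v\to\infty$.

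*Proof.* The argument of Lemma 1 bounds the rank by $\kappa$. If $\kappa>1$, add a vertex $s$ with parent set $B$ and $\lfloor\kappa/(1+\epsilon)\rfloor$ states. The cuts from $s$ to $A$ that omit $s$ are exactly the sets in the definition of $\kappa$. Hence $\mu(\{s\},A)\ge1+\epsilon$, and for large counts $\mathbb P(X_A,X_s)$ has generic rank $k_s$. This matrix factors through $\mathbb P(X_A,X_B)$. ∎

### 8.2 Bounds independent of the size of the graph

With a larger margin, the constants depend only on $|S|$, and the separator variables may even be binary. We can then also compute the rank when it is not full.

Let $\mathcal R$ be the collection of sets $R$ that occur in reduced networks and for which every piece of $N(R)$ meets $A$. Let $T_R$ be the set of vertices of $S$ that lie in a family of $N(R)$. Let $F_R$ be the set of vertices of $R$ with no child in $N(R)$.

**Theorem 2** Let $\lambda=2^{3|S|+2}$.

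1. Suppose that $k_v\ge\lambda$ outside $S$, and that $\mu\ge1$ still holds after each of these counts is divided by $\lambda$. Then $S$ is observable from $A$.
2. If $k_v\ge\lambda k_S$ outside $S$, then the generic rank of $\mathbb P(X_A,X_S)$ is exactly
$$\sum_{R\in\mathcal R}\ \prod_{s\in F_R}(k_s-1)\prod_{s\in T_R\setminus F_R}k_s .\tag{9}$$

*Proof.* (1) For a block, put $c_s=\lceil\log k_s\rceil$ on $T$ and $c_v=\lceil\log(k_v/\lambda)\rceil+|S|$ outside $S$. Every cut other than $T$ contains a vertex outside $S$, whose additional $|S|$ pays for the rounding on $T$. So there is an integral flow of value $c(T)$.

Follow the proof of Lemma 4 using wires only. Replace each extra chain by an extra wire, and the factor $\zeta^x$ by $(-1)^x$. A vertex outside $S$ then needs at most $2^{c_v+|S|}\le2^{2|S|+1}k_v/\lambda$ states. There is room for a private alphabet for every block, as well as a dump state.

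Combine the tables as in Section 7, with all alphabets outside $S$ private and no signs. In $\pi_\tau B_{\tau'}$, the label $\tau$ spreads from $A$ along links through every piece of $N(R')$. This matrix therefore vanishes unless $R'\subseteq R$. The block columns are independent as before, and Lemma 3 applies.

(2) For $R\in\mathcal R$, let $B_R$ be the matrix of the triple $(R,T_R,F_R)$. The matrix $M_{R,T}$ depends only on the column variables in $T_R$. By (2), its column space is spanned by the columns of $B_R$ and of the $M_{R-s,T-s}$ with $s\in F_R$. Dividing does not change column spaces. Induction on $|R|$ shows that the column space of $M$ is the sum of those of the $B_R$.

Each $s\in T_R$ has a path to $A$ that avoids the rest of $S$. A cut therefore contains all of $T_R$ or a vertex outside $S$, and the construction in part (1) applies to all the $B_R$ at once. By the limit used in Lemma 3, their columns are generically independent. Formula (9) counts them. ∎

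**Example.** For the graph in Section 4.2, $\mathcal R=\{\{p\},\emptyset\}$. Formula (9) gives rank $k_xk_s(k_p-1)+k_s$, so the kernel has dimension $k_s(k_x-1)$.

## 9 Discussion

Theorem 1 does not decide the case in which $\mu$ equals or barely exceeds $1$. Both outcomes occur there.

Some ties are harmless. Suppose that $S$ is joined to $A$ by $|S|$ vertex-disjoint treks, and that every vertex on the trek from $s$ has at least $k_s$ states. Copying a uniform value along each trek shows that $S$ is observable. This covers the interior separators of higher order and factorial hidden Markov models, given enough observations.

Other ties are not. Let $c$ have parents $x,y_1,y_2$, and take $A=\{c,x\}$ and $S=\{y_1,y_2\}$. If all variables have $k$ states, then $\mu=1$. Summing the rows over the value of $c$ gives $k$ proportional vectors, so the rank is at most $k^2-k+1$. If $y_1$ and $y_2$ instead have $k-1$ and $k+1$ states, then $\mu>1$, and the rank is still deficient for every $k\ge3$. The condition $\mu\ge1+\epsilon$ in Theorem 1 therefore cannot be weakened to $\mu>1$. The same example shows that the error term in Corollary 3 is needed.

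Our results concern rank only. They do not bound the singular values that govern the sample complexity of the spectral algorithm, and we have not tried to optimize $K$.

## 10 Conclusion

We have given a criterion, computable by minimum cuts, for the rank condition behind spectral learning of latent junction trees. It applies to every directed acyclic graph, is always necessary, and is exact for almost all choices of state counts. The relevant cuts lie in networks produced by the operations that give Verma constraints, which is why d-separation does not find them all. Open directions include a characterization at exact ties and lower bounds on the singular values.
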